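# Global Function Computation in Anonymous Quantum Networks with Arbitrary Initial Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

The agents of an anonymous network $N$ want to compute a value $f(N)$. Apart from their local information, they know only that $N$ lies in some set $\mathcal N$. Halpern and Petride determined when a deterministic protocol can do this. We determine when a quantum protocol can, for every $\mathcal N$ and every $f$. Our networks are finite, strongly connected, and synchronous, with numbered ports. Agents use finite-dimensional registers and share no prior entanglement.

The new condition replaces bisimilarity by a relation that we call *unrolling*, which can be checked on a given neighborhood by linear algebra. If the condition holds, then $f$ can be computed with certainty, in bounded time on each network. If it fails, then no quantum protocol makes all the agents right with any fixed positive probability. Hence every function that has a classical Monte Carlo protocol has an exact quantum protocol. The converse is false: we give an infinite set of networks, with no identifiers, leader, or size bound, on which every function can be computed exactly, while no classical Monte Carlo protocol computes even the size.

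## 1 Introduction

A *global function* assigns a value to a network as a whole. Examples are the number of agents, the sum of their inputs, and the topology. Whether agents without identifiers can compute such a function, and then halt, depends on what they know at the outset. Following Angluin (1980), Attiya, Snir, and Warmuth (1988) studied the question for rings, and Yamashita and Kameda (1996) for several kinds of knowledge about general graphs.

Boldi and Vigna (1999) and Halpern and Petride (2007) allowed arbitrary knowledge, given as a set $\mathcal N$ of possible networks. The main theorem of Halpern and Petride says that $f$ can be computed deterministically if and only if each $N\in\mathcal N$ has a depth $k$ such that $f(N')=f(N)$ whenever an agent of $N'\in\mathcal N$ is $k$-bisimilar to an agent of $N$.

Stronger protocols can get past this condition. Coin tosses help on rings (Itai and Rodeh 1990), and Chalopin and Godard (2026) characterize the knowledge that suffices for randomized leader election. Quantum links help more. Tani, Kobayashi, and Matsumoto (2012) showed that, given an upper bound on the size of the network, a quantum protocol can elect a leader with certainty; see also Kobayashi, Matsumoto, and Tani (2010).

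Without a size bound, the quantum results that we know of are negative. Aharonov, Ganz, and Magnin (2017) discuss the problem of finding the size of a ring. Di Molfetta and Camilli (2026) prove a quantum covering lemma, and use it to show that a zero-error protocol cannot determine the unknown period in a tower of covers, and in particular the size of a ring. Coiteux-Roy et al. (2026) prove a related lower bound for coloring anonymous cycles with probability 1. To our knowledge, no necessary and sufficient condition has been given for quantum protocols under arbitrary knowledge.

We give such a condition. It has the same form as that of Halpern and Petride: $f$ must take the value $f(N)$ on every possible network in which some agent's neighborhood of radius $k$ resembles $N$. What changes with the type of protocol is the meaning of "resembles".

1. For deterministic protocols, the agent is $k$-bisimilar to an agent of $N$.
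2. For Las Vegas protocols, the neighborhood can be projected onto part of $N$.
3. For Monte Carlo protocols, it can be so projected, and it is not the whole network.
4. For quantum protocols, it *unrolls* $N$. Roughly, it can be obtained from $N$ by repeatedly passing to subgraphs and infinite cyclic covers.

The fourth item is our main result (Theorem 2.4). The same condition governs protocols that never err and protocols that succeed only with some fixed positive probability. The second and third items are simpler, and we include them for comparison.

The hard direction is sufficiency. A quantum protocol that tests the hypothesis "the network is $N$" cannot rule out an unrolling of $N$. We show that it can rule out everything else, with certainty. The test comes from a system of linear equations that has no nonzero solution on $N$, but has one on the neighborhood to be ruled out. We turn the determinant of this system into an amplitude.

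All results are for the model of Section 2, in particular for numbered ports and finite-dimensional registers. They concern solvability. As in Halpern and Petride's theorem, local computation is unrestricted, and we make no claim of efficiency.

Section 2 states the characterization. Section 3 proves necessity, and Section 4 gives the protocol. Section 5 applies the result to networks in which short cycles are known to close. The determinant construction and the classical cases are in the appendices.

## 2 Characterizing when a global function can be computed

A *network* is a finite, strongly connected directed graph, possibly with loops and parallel edges. Its nodes are the agents. Agents have inputs and edges have labels, both drawn from a fixed countable set. The edges leaving an agent have distinct labels, as do the edges entering it; that is, labels include port numbers. (A set of networks without port numbers is handled by including every way of numbering the ports.) An agent's *local information* consists of its input and the labels of its incoming and outgoing edges. We write $e^-$ and $e^+$ for the tail and head of an edge $e$. A global function takes equal values on isomorphic networks.

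All agents run the same protocol, in synchronous rounds. Each has a classical *history*, initially its local information, and a finite-dimensional quantum memory, initially trivial. At each time $0,1,2,\ldots$, an agent does the following.

- It appends the classical messages just received to its history.
- It applies a quantum operation with finitely many measurement outcomes to its memory and the registers just received, and appends the outcome to its history.
- It sends a finite string and a finite-dimensional register along each outgoing edge.

The operation, the strings, and the dimensions are arbitrary functions of the history. Dimensions are announced in the strings. By refining outcomes, we may assume that each outcome has a single Kraus operator. An agent may output once, as a function of its history. A protocol is *randomized* if all its registers are trivial. A *$k$-run* is a tuple of histories at time $k$, one for each agent, that has positive probability.

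A protocol computes $f$ on $\mathcal N$ *with probability $p$* if, on every $N\in\mathcal N$, with probability at least $p$ all agents output $f(N)$. A randomized protocol is *Las Vegas* if it does so with $p=1$, and *Monte Carlo* if it does so for some $p>0$. A protocol is *exact* if for each $N\in\mathcal N$ there is a time by which, with certainty, all agents have output $f(N)$ and halted.

We need to talk about parts of networks. A *fragment* is a finite directed graph, connected when directions are ignored, whose nodes carry local information. Each incoming or outgoing label listed at a node is an *end* at that node. Every edge uses an outgoing end at its tail and an incoming end at its head, both with the label of the edge, and no end is used twice. Unused ends are *loose*.

The *ball* $\Gamma_k(N,i)$ is the fragment consisting of the agents that have a path of length at most $k$ to $i$, and the edges entering those that have a path of length less than $k$. We use two standard consequences of causality (cf. Gavoille, Kosowski, and Markiewicz 2009). The distribution of $i$'s history at time $k$ depends only on the isomorphism type of $\Gamma_k(N,i)$ with center $i$. Agents whose balls of radius $k$ are pairwise disjoint have independent histories at time $k$.

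A *projection* $\varphi:\Gamma\to N$ from a fragment to a network is a graph homomorphism that preserves edge labels and local information. It identifies the ends at $x$ with the ends at $\varphi(x)$. If $\Gamma$ has no loose ends, then $\varphi$ is a *covering*. In that case $\Gamma$ is itself a network, since each of its edges lies on a closed lift of a power of a closed walk in $N$.

Two agents are *0-bisimilar* if they have the same local information. They are *$(k+1)$-bisimilar* if, in addition, their in-neighbors along each label are $k$-bisimilar. If $\varphi$ projects $\Gamma_k(N',i')$ to $N$, then $i'$ and $\varphi(i')$ are $k$-bisimilar.

To see what quantum protocols can add, let $N$ be a directed ring of size 3 with equal inputs. A ring of size 6 projects to $N$, and so does a long path. Classically, an agent can mistake either one for $N$. But the two projections differ. On the path, position increases by 1 along every edge, and it separates the nodes that the projection identifies. The ring of size 6 has no such function.

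**Definition 2.1.** Let $\varphi:\Gamma\to N$ be a projection, and let $\approx$ be an equivalence relation on the nodes of $\Gamma$. Two edges are *parallel* for $\approx$ if they have the same label, equivalent tails, and equivalent heads. A *height* for $\approx$ is a function $h:V(\Gamma)\to\mathbb Z$ such that $h(e^+)-h(e^-)$ is the same on parallel edges.

The projection $\varphi$ is an *unrolling* if there are functions $h_1,\ldots,h_r$, with $r\ge0$, such that, writing $x\approx_j y$ when $x$ and $y$ agree on $\varphi,h_1,\ldots,h_j$,

- each $h_j$ is a height for $\approx_{j-1}$, and
- $\approx_r$ is equality.

We say that $\Gamma$ *unrolls* $N$ if some projection $\Gamma\to N$ is an unrolling. A relation $\approx$ is *locked* for $\varphi$ if it is not equality, equivalent nodes have the same image under $\varphi$, and every height for $\approx$ is constant on each class.

Unrollings are a version of the towers of infinite cyclic covers that Howie (1981) used to study locally indicable groups.

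**Lemma 2.2.** *Let $\pi:\Delta\to\Gamma$ be a homomorphism of finite connected directed graphs that is bijective on the edges entering each node and on the edges leaving each node. If $g:V(\Delta)\to\mathbb C$ and $g(d^+)-g(d^-)$ depends only on $\pi(d)$, then $g=h\circ\pi$ for some $h$.*

**Proof.** Let $h(x)$ be the average of $g$ on $\pi^{-1}(x)$. The edges over $e$ match $\pi^{-1}(e^-)$ with $\pi^{-1}(e^+)$, so $h(e^+)-h(e^-)$ equals the difference of $g$ along each of them. Thus $g-h\circ\pi$ is constant, and its average is 0. ∎

**Lemma 2.3.**

- (a) *A projection is an unrolling iff no relation is locked for it.*
- (b) *The restriction of an unrolling to a subfragment is an unrolling.*
- (c) *A covering is an unrolling iff it is an isomorphism.*

**Proof.** For (a), suppose that $\approx$ is locked and is contained in $\approx_{j-1}$. A height for $\approx_{j-1}$ is then a height for $\approx$, so $\approx$ is contained in $\approx_j$. Hence $\approx_r$ is never equality. Conversely, start from $\approx_0$, and add heights that split a class for as long as possible. The process ends with equality or with a locked relation.

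For (b), restrict the $h_j$. For (c), if a covering is not injective, then $\approx_0$ is locked by Lemma 2.2. ∎

The proof of (a) decides in polynomial time whether a projection is an unrolling, since heights are the solutions of a linear system.

**Theorem 2.4.** *For every set $\mathcal N$ of networks and every global function $f$, the following are equivalent.*

- (a) *Some exact quantum protocol computes $f$ on $\mathcal N$.*
- (b) *For some $p>0$, some quantum protocol computes $f$ on $\mathcal N$ with probability $p$.*
- (c) *For every $N\in\mathcal N$ there is a $k_N$ such that $f(N')=f(N)$ whenever $N'\in\mathcal N$ and some ball $\Gamma_{k_N}(N',i')$ unrolls $N$.*

Clearly (a) implies (b). The other implications are proved in Sections 3 and 4. The classical counterpart is proved in Appendix B.

**Theorem 2.5.** *Let $0<p<1$.*

- (a) *$f$ has a Las Vegas protocol on $\mathcal N$ iff for every $N\in\mathcal N$ there is a $k_N$ such that $f(N')=f(N)$ whenever $N'\in\mathcal N$ and some ball $\Gamma_{k_N}(N',i')$ has a projection to $N$.*
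- (b) *A randomized protocol computes $f$ on $\mathcal N$ with probability $p$ iff the same condition holds for the balls with $\Gamma_{k_N}(N',i')\ne N'$.*

We do not regard the ideas behind Theorem 2.5 as new. Projections of balls are essentially the quasi-coverings used to study termination detection (Chalopin, Godard, and Métivier 2008), and the theorem is the analogue for global functions of the election results of Chalopin and Godard (2026).

**Corollary 2.6.** *The sets of pairs $(\mathcal N,f)$ solvable by deterministic, Las Vegas, Monte Carlo, and exact quantum protocols form a strictly increasing sequence.*

**Proof.** The last inclusion follows from Theorem 2.4, and the others are immediate. In the following examples, all inputs are equal.

Consider the size of a directed ring whose edges all have the same label. If the possible sizes are 3 and 4, all agents are bisimilar to every depth, but neither ring projects to the other. So there is a Las Vegas protocol and no deterministic one. If the sizes are 3 and 6, one ring covers the other, but every ball of radius 6 is a whole ring. So there is a Monte Carlo protocol and no Las Vegas one.

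Finally, consider the tori $\mathbb Z_q\times\mathbb Z_m$, with $q\in\{3,6\}$ and $m\ge3$. Each agent has an edge in each of the two positive directions, labeled by its direction. Let $f=q$. Arbitrarily large tori with $q=6$ cover $\mathbb Z_3\times\mathbb Z_3$, so there is no Monte Carlo protocol. A ball of radius 6 contains a cycle of length $q$ in the first direction. A cycle of length 3 does not project to a torus with $q=6$. A cycle of length 6 does not unroll a torus with $q=3$, by Lemmas 2.2 and 2.3(a). Thus condition (c) of Theorem 2.4 holds with $k_N=6$. ∎

Theorem 2.4 also carries the impossibility result of Attiya, Snir, and Warmuth over to quantum protocols with any fixed positive success probability. Suppose that all directed rings with a common edge label are possible, and take two of them, with input words $w$ and $w'$. For large $m$, the ring with input word $w^m(w')^m$ contains a ball that unrolls the first and a ball that unrolls the second, since a projection of a path is an unrolling. So only constant functions can be computed.

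## 3 Necessity of the condition

A classical run can be copied along any covering. A quantum run may fail to lift, because amplitudes can cancel. We show that it does lift to enough coverings to reach every unrolling.

### 3.1 Tensor systems

A *tensor system* $T$ on a network $N$ consists of a finite index set for each edge and, for each agent $u$, a complex function $T_u$ of one index for each end at $u$. Given a projection $\varphi:\Gamma\to N$ and indices on the loose ends of $\Gamma$, define the *contraction*

$$Z_T(\Gamma)=\sum\ \prod_{x\in V(\Gamma)}T_{\varphi(x)}.$$

The sum is over all assignments of indices to the edges of $\Gamma$, and the two ends of an edge both get its index. We say that $T$ *vanishes on* $\Gamma$ (with its given projection) if $Z_T(\Gamma)=0$ for all indices on the loose ends. In that case $T$ also vanishes on every larger fragment whose projection extends $\varphi$, since the edges of $\Gamma$ can be summed first.

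**Lemma 3.1.** *Suppose that $Z_T(N)\ne0$ and that $\varphi:\Gamma\to N$ is an unrolling. Then there is a covering $M\to N$ with $Z_T(M)\neq0$ such that $\varphi$ lifts to an injective projection $\Gamma\to M$.*

**Proof.** Let $h_1,\ldots,h_r$ be as in Definition 2.1. We construct coverings $M_j\to N$ with $Z_T(M_j)\ne0$, and lifts $\varphi_j:\Gamma\to M_j$ that identify $x$ and $y$ exactly when $x\approx_j y$. Start with $M_0=N$.

Given $M_j$, let $h=h_{j+1}$. Set $c(\varphi_j(e))=h(e^+)-h(e^-)$ for the edges $e$ of $\Gamma$, and $c=0$ on the other edges of $M_j$. This is well defined, because edges with the same image are parallel for $\approx_j$. Let $M^{(m)}$ have node set $V(M_j)\times\mathbb Z_m$, with an edge from $(a^-,t)$ to $(a^+,t+c(a))$ for every edge $a$ of $M_j$ and every $t$.

Subdivide each edge with $|c(a)|>1$ into $|c(a)|$ edges of value $\pm1$, and put an identity matrix at each new node. This changes no contraction. Now $M^{(m)}$ consists of $m$ identical layers arranged in a cycle. Summing over the edges inside one layer gives a square matrix $X$, independent of $m$. Its rows are indexed by the assignments to the edges shared with the previous layer, and its columns by the assignments to those shared with the next. Hence $Z_T(M^{(m)})=\operatorname{Tr}X^m$ for all $m\ge1$.

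Since $\operatorname{Tr}X=Z_T(M_j)\ne0$, the matrix $X$ has a nonzero eigenvalue. By the Vandermonde determinant, $\operatorname{Tr}X^m\neq0$ for infinitely many $m$. Choose such an $m>\max h-\min h$, and put $\varphi_{j+1}(x)=(\varphi_j(x),h(x)\bmod m)$. Let $M_{j+1}$ be the component of $M^{(m)}$ containing the image. Contractions multiply over components, so $Z_T(M_{j+1})\ne0$. Finally, take $M=M_r$. ∎

A single step of this induction is a lifting result of the kind proved by Di Molfetta and Camilli (2026), and we claim no novelty for it.

### 3.2 Lifting runs

**Lemma 3.2.** *Suppose that a quantum protocol has a $k$-run on $N$ in which every agent outputs $v$. If $\Gamma_k(N',i')$ unrolls $N$, then with positive probability $i'$ outputs $v$ in $N'$ by time $k$.*

**Proof.** For each agent $u$, compose the Kraus operators named by its history in the run. The result is a tensor with an index for each register that $u$ sends or receives, and an index for its final memory. We count registers sent at time $k$ as part of that memory. Summing over the indices of all delivered registers gives a vector whose squared norm is the probability of the run. Choose a nonzero coordinate of this vector, and fix the memory indices accordingly. Grouping the registers by edge gives a tensor system $T$ with $Z_T(N)\ne0$.

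Take $M$ from Lemma 3.1, and give each agent of $M$ the history of its image in $N$. These histories are consistent with the classical messages sent in $M$. The number $Z_T(M)$ is a coordinate of the corresponding vector, so they have positive probability. Since $\Gamma_k(N',i')$ embeds in $M$, it is isomorphic to the ball of radius $k$ around the image of $i'$. The claim follows by causality. ∎

**Lemma 3.3.** *For all $N$, $k$, and $m$ there is a $K_0$ with the following property. If $K\ge K_0$, and $\Gamma_K(N',i')$ has a projection to $N$ and is not all of $N'$, then it contains $m$ pairwise disjoint balls of $N'$ of radius $k$.*

**Proof.** The ball contains an agent at each distance $0,\ldots,K$ to $i'$. The balls of radius $k$ around the agents at distance at most $K-k$ lie inside it. If two of them meet, their centers are joined inside $\Gamma_K(N',i')$ by an undirected path of length at most $2k$. Degrees there are bounded by those of $N$. So each of these balls meets a number of others that is bounded in terms of $N$ and $k$. For large $K$, we can choose $m$ of them greedily. ∎

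**Proof that (b) implies (c) in Theorem 2.4.** Suppose that a protocol computes $f$ with probability $p>0$, and that (c) fails for $N$. There is a $k$-run on $N$, for some $k$, in which all agents output $f(N)$. Up to isomorphism, only finitely many balls of radius $k$ project to $N$. So Lemma 3.2 gives a $\delta>0$ such that the center of any ball of radius $k$ that unrolls $N$ outputs $f(N)$ by time $k$ with probability at least $\delta$.

Choose $m$ with $(1-\delta)^m<p$, and $K$ as in Lemma 3.3. Since (c) fails, some $N'\in\mathcal N$ with $f(N')\ne f(N)$ has a ball of radius $K$ that unrolls $N$. By Lemma 2.3(c), this ball is not all of $N'$. It therefore contains $m$ disjoint balls of radius $k$, each of which unrolls $N$ by Lemma 2.3(b). Their centers have independent histories at time $k$. Thus the protocol succeeds on $N'$ with probability at most $(1-\delta)^m<p$, a contradiction. ∎

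## 4 An exact protocol for global function computation

The protocol rests on the following converse to Lemma 3.1, proved in Appendix A.

**Lemma 4.1.** *If a projection $\varphi:\Gamma\to B$ is not an unrolling, then there is a tensor system $T$ on $B$ such that $Z_T(B)\ne0$ and $T$ vanishes on $\Gamma$.*

This suggests a test for the hypothesis that the network is $B$: some outcome is possible on $B$ and impossible on $\Gamma$. For an exact protocol we need more. The test must always pass on $B$, and it must always break symmetry on a nontrivial covering of $B$.

### 4.1 From tensors to a measurement

Fix a network $B$ and a radius $k$. Choose an agent $o$ and a spanning tree $\tau$ directed away from $o$. Let $A$ be the set of edges outside $\tau$. For an integer $D\geq2$, let

$$\mathcal H=\bigotimes_{a\in A}\mathbb C^{D\times D},$$

with the Hilbert–Schmidt inner product. An element of $\mathcal H$ has a row index and a column index for each $a\in A$, which we regard as the outgoing and incoming ends of $a$. It is thus a tensor system on the one-agent network whose loops are labeled by the elements of $A$.

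A *clustering* for a projection $\varphi:\Gamma\to B$ is a function $\rho$ on $V(\Gamma)$ such that $x\mapsto(\rho(x),\varphi(x))$ is injective, and $\rho(e^-)=\rho(e^+)$ for every edge $e$ over $\tau$. Let $\Gamma/\rho$ have the values of $\rho$ as nodes, with an edge labeled $a$ from $\rho(e^-)$ to $\rho(e^+)$ for each edge $e$ over an $a\in A$. By injectivity, $\Gamma/\rho$ is a fragment that projects to the one-agent network.

**Lemma 4.2.** *For some $D$, there are finitely many vectors $t_j\in\mathcal H$, each designated as accepting or rejecting, such that $\sum_j|t_j\rangle\langle t_j|=I$ and*

- (a) *every accepting $t_j$ vanishes on $\Gamma/\rho$ whenever $\Gamma$ is a ball of radius $k$, $\varphi:\Gamma\to B$ is a projection that is not an unrolling, and $\rho$ is a clustering;*
- (b) *every rejecting $t_j$ is a tensor product of matrices, one of which is nilpotent.*

**Proof.** There are only finitely many pairs $(\Gamma,\varphi)$ as in (a), up to isomorphism. Apply Lemma 4.1 to each, and take the tensor product of the resulting systems (or the constant system 1, if there are none). Contractions multiply, so this gives a system $T$ with $Z_T(B)\ne0$ that vanishes on all of them. Pad with zeros so that all index sets have the same size $D\ge2$.

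Summing over the edges of $\tau$ gives an element $t\in\mathcal H$ with $\operatorname{Tr}t=Z_T(B)\neq0$. The contraction of $t$ on $\Gamma/\rho$ is the contraction of $T$ on the fragment obtained by replacing each node with a copy of $\tau$. That fragment contains $\Gamma$, by the definition of a clustering. So $t$ has the vanishing property in (a).

The group $U(D)^A$ acts on $\mathcal H$ by conjugating each factor. The action preserves the vanishing property, since the unitaries cancel along edges and act invertibly on loose ends. For $S\subseteq A$, let $\mathcal H_S$ be the tensor product of the traceless matrices in the factors in $S$ and the scalar matrices in the other factors. These spaces are irreducible and pairwise inequivalent, and $\mathcal H$ is their orthogonal sum. Let $\Pi_S$ be the orthogonal projection onto $\mathcal H_S$. By Schur's lemma, the Haar average is

$$\int|gt\rangle\langle gt|\,dg=\sum_{S\subseteq A}\alpha_S\Pi_S,\qquad \alpha_S=\frac{\|\Pi_St\|^2}{(D^2-1)^{|S|}}.$$

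Here $\alpha_\emptyset>0$, because $\operatorname{Tr}t\ne0$.

Now tensor $t$ with a $q\times q$ identity matrix in each factor. This preserves the vanishing property, multiplies all the numerators by the same number, and replaces $D$ by $qD$. For large $q$, the coefficient $\alpha_\emptyset$ is the largest. So, after rescaling, we may assume that $\alpha_S\le\alpha_\emptyset=1$ for all $S$.

For each $S\ne\emptyset$, take the tensor product that has the matrix unit $E_{12}$ in the factors in $S$ and the identity elsewhere. It lies in $\mathcal H_S$, so we can scale it to make its Haar average $(1-\alpha_S)\Pi_S$. All these averages, together with that of $t$, sum to $I$. By Carathéodory's theorem, each average is a finite convex combination of the operators being averaged. Absorb the square roots of the coefficients into the vectors. The vectors that come from $t$ are accepting, and the rest are rejecting. ∎

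### 4.2 Testing a hypothesis

From now on, every agent includes its whole history in every message. A *cast* for $B$ is an injective function $\lambda$ that assigns to each agent $u$ of $B$ a string beginning with the local information of $u$, together with a time $s$. An agent *plays the role* $u$ if its history at time $s$ is $\lambda(u)$.

Let $b=|V(B)|$ and $K=k+2b$. For each agent $w$ of $B$, fix a path from $w$ to $o$ of length less than $b$. Let $\Phi=D^{-1/2}\sum_c|cc\rangle$. The procedure $\mathrm{Test}(B,\lambda,k)$, run after time $s$ on fresh registers, is as follows.

1. For each $a\in A$, every agent playing $o$ prepares two copies of $\Phi$. It keeps one half of each, called $a_{\rm out}$ and $a_{\rm in}$. The partner of $a_{\rm out}$ is routed along $\tau$ to $a^-$ and then across $a$. The partner of $a_{\rm in}$ is routed along $\tau$ to $a^+$. Agents forward these registers according to their roles and the edge labels.
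2. For each $a\in A$, every agent playing $a^+$ measures the two registers that it received for $a$ in the generalized Bell basis.
3. After $b$ rounds, every agent playing $o$ reads, for each $a$, the result of the agent found by following backward the labels of the fixed path from $a^+$ to $o$. It applies to $a_{\rm in}$ the teleportation correction for that result (Bennett et al. 1993).
4. Every agent playing $o$ identifies its kept registers with $\mathcal H$, and makes the measurement $\{|t_j\rangle\langle t_j|\}$ of Lemma 4.2.
5. All agents wait $K$ rounds.

Missing registers are replaced by $|0\rangle$, missing results by a default value, and unexpected registers are ignored. Each step is allotted a number of rounds that depends only on $B$ and $k$.

The test *passes* at an agent $i'$ of $N'$ if the following hold in $\Gamma_K(N',i')$:

- every agent has a role, and the roles define a projection to $B$;
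- agents with the same role got the same results;
- the agents playing $o$ got an accepting result.

Agent $i'$ can check this. For each walk of length at most $K$ that ends at $i'$, it has received the role and the results of the first agent of the walk.

**Lemma 4.3.** *Fix a run on $N'$ up to the start of $\mathrm{Test}(B,\lambda,k)$.*

- (a) *If the test passes at $i'$ with positive probability, then $\Gamma_k(N',i')$ unrolls $B$.*
- (b) *Suppose that the roles define a covering $N'\to B$, and that $k\ge|V(N')|$. If the covering is an isomorphism, then with certainty the test passes at every agent. Otherwise, with certainty two agents with the same role get different results.*

**Proof.** Suppose that the roles define a projection on $\Gamma_K(N',i')$, and let $\varphi$ be its restriction to $\Gamma=\Gamma_k(N',i')$. For $x\in V(\Gamma)$, let $\rho(x)$ be the agent found by following backward from $x$ the labels of the path in $\tau$ from $o$ to $\varphi(x)$. This agent plays $o$. Outgoing labels are distinct, so $\rho(x)$ and $\varphi(x)$ determine $x$. Also, $\rho$ agrees at the two ends of an edge over $\tau$. Thus $\rho$ is a clustering. The agents $\rho(x)$, and the agents whose results they read in step 3, are at distance less than $K$ to $i'$.

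Fix a Bell result $\beta_a$ for each $a\in A$, and an index $j$. Let $E$ be the event that every Bell measurement for $a$ in $\Gamma_K(N',i')$ gives $\beta_a$, and that every agent there playing $o$ gets $j$. We claim that

$$\text{if $t_j$ vanishes on $\Gamma/\rho$, then $E$ has probability 0.}\tag{$*$}$$

On $E$, each agent $\rho(x)$ applies the corrections for the results $\beta_a$. So the probability of $E$ is unchanged if these agents apply those fixed corrections regardless of what they read. Their operations and the Bell measurements then act on disjoint registers, and can be done in any order.

Consider an edge $e$ of $\Gamma$ over $a\in A$. The agent $e^+$ measures the partner of the register $a_{\rm out}$ of $\rho(e^-)$ together with the partner of the register $a_{\rm in}$ of $\rho(e^+)$. Given the result $\beta_a$, the correction leaves these two kept registers in the state $\Phi$, unentangled with everything else. Hence each edge of $\Gamma/\rho$ carries a copy of $\Phi$. Applying $\langle t_j|$ at every node of $\Gamma/\rho$ now gives a linear functional on the registers at the loose ends. Up to a constant, its coefficients are the complex conjugates of the contractions of $t_j$ on $\Gamma/\rho$. These are all 0, which proves $(*)$.

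If the test passes at $i'$, then one of the finitely many events $E$ occurs, with $t_j$ accepting. So (a) follows from $(*)$ and Lemma 4.2(a).

In (b), we have $\Gamma=N'$, and $\Gamma/\rho$ has no loose ends. Its edges with any given label therefore form cycles. The contraction of a product of matrices is then a product of traces of their powers, so every rejecting $t_j$ vanishes on $\Gamma/\rho$. If the covering is an isomorphism, then by $(*)$ the one agent playing $o$ gets an accepting result, and the test passes everywhere. If it is not, then it is not an unrolling, by Lemma 2.3(c). So every $t_j$ vanishes on $\Gamma/\rho$, and none of the events $E$ can occur. ∎

### 4.3 Proving the protocol correct

**Proof that (c) implies (a) in Theorem 2.4.** There are countably many triples $(B,\lambda,k)$, where $B$ ranges over all networks. List them so that each appears infinitely often. In phase $r$, all agents run the test for the $r$th triple, provided that the time $s$ of its cast has passed. Otherwise they wait for one round. The length of a phase does not depend on the agent, so all agents are always in the same phase.

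An agent outputs $f(B)$ the first time that a test with $B\in\mathcal N$ and $k\ge k_B$ passes at it. For the moment, agents keep participating after they output.

Every output is correct. Indeed, if $i'$ outputs $f(B)$ in $N'\in\mathcal N$, then $\Gamma_{k_B}(N',i')$ unrolls $B$, by Lemmas 4.3(a) and 2.3(b). Thus $f(N')=f(B)$.

Now fix $N\in\mathcal N$, and an infinite sequence of runs on $N$, each extending the previous one by a round. Partition the agents by their histories. The partition can only get finer, so it is constant from some time $s$ on.

The members of a class $u$ have the same local information. Since messages contain histories, their in-neighbors along a given label all lie in one class $u'$. Distinct members have distinct in-neighbors along that label, so $|u|\le|u'|$. By strong connectivity, all classes have the same size. The edges with that label therefore match $u'$ with $u$. It follows that the classes form a network $B$, and that the quotient map $N\to B$ is a covering. Let $\lambda(u)$ be the history of the class $u$ at time $s$.

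At some later time the agents run $\mathrm{Test}(B,\lambda,k)$ with $k\ge\max(k_N,|V(N)|)$. If the covering were not an isomorphism, this test would split a class, by Lemma 4.3(b). So $B$ is isomorphic to $N$, the test passes everywhere, and all agents have output by its end.

Thus all agents output along every infinite sequence of runs. The tree of runs on $N$ is finitely branching. By König's lemma, there is a single time by which all agents output in every run.

Finally, let an agent that outputs a value send it to its out-neighbors and halt, and let an agent that receives a value output it and do the same. The value travels as fast as any effect of the halting. So an agent that has not yet output or received a value behaves exactly as before. All outputs are still correct, and none is delayed. ∎

## 5 Case study: networks with known cycles

Halpern and Petride show that every global function can be computed if no two agents have the same local information. With quantum links, much less is needed.

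Call a closed walk in $N\in\mathcal N$ *forced* if every walk in a network of $\mathcal N$ with the same sequence of edge labels and local information is closed. If no two agents of a network ever have the same local information, every closed walk is forced. The *cycle space* of $N$ consists of the rational vectors on its edges for which inflow equals outflow at each agent. Since $N$ is strongly connected, this space is spanned by the closed walks.

**Theorem 5.1.** *Suppose that the cycle space of every $N\in\mathcal N$ is spanned by forced closed walks. Then every global function has an exact quantum protocol on $\mathcal N$. If walks of length at most $\ell\ge1$ suffice for $N$, then condition (c) of Theorem 2.4 holds with $k_N=\mathrm{diam}(N)+\ell$.*

**Proof.** Let $\varphi$ be an unrolling of $\Gamma=\Gamma_{k_N}(N',i')$ to $N$, where $N'\in\mathcal N$. Every walk in $N$ of length at most $\ell$ can be extended to a walk of length at most $k_N$ that ends at $\varphi(i')$, and so it lifts to $\Gamma$. Thus $\varphi$ is onto on nodes and edges. Moreover, each walk in the spanning set has a lift, which is closed because the walk is forced.

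Let $h$ be a height for $\approx_0$. Its differences define a function $c$ on the edges of $N$. This function sums to 0 along each spanning walk, and so is orthogonal to the cycle space. Hence $c(a)=g(a^+)-g(a^-)$ for some $g$ on $V(N)$. Since $\Gamma$ is connected, $h-g\circ\varphi$ is constant, so $h$ is constant on the classes of $\approx_0$. By Lemma 2.3(a), $\varphi$ must be injective. Then $\Gamma$ is isomorphic to $N$ and has no loose ends, so $\Gamma=N'$ and $f(N')=f(N)$. ∎

The theorem applies to networks in which all agents look the same. Let $G$ be a finitely presented group. Fix a finite presentation whose relators are positive words; this can be arranged by adding generators for inverses. Each transitive action of $G$ on a finite set gives a network, with equal inputs and an edge labeled $\sigma$ from $x$ to $x\sigma$ for each generator $\sigma$. Let $\mathcal N_G$ be the set of these networks. The agents know only that every walk spelling a relator is closed.

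**Corollary 5.2.** *The following are equivalent.*

- (a) *Every global function has an exact quantum protocol on $\mathcal N_G$.*
- (b) *For some $p>0$, a quantum protocol computes the size on $\mathcal N_G$ with probability $p$.*
- (c) *No subgroup of finite index in $G$ has a homomorphism onto $\mathbb Z$.*

*By contrast, if $G$ has infinitely many subgroups of finite index, then no Monte Carlo protocol computes the size on $\mathcal N_G$.*

**Proof.** Let $N\in\mathcal N_G$ have stabilizer $L$. Attaching a disc along each relator walk at each agent gives a covering of the presentation complex of $G$, with fundamental group $L$. So the relator walks span the cycle space of $N$ iff $H_1(L;\mathbb Q)=0$, that is, iff $L$ does not map onto $\mathbb Z$. Relator walks are forced, so (c) implies (a). Clearly (a) implies (b).

Suppose that (c) fails. Then some $N\in\mathcal N_G$ has an integer function $c$ on its edges that sums to 0 on all relator walks, but not on all closed walks. Form $N^{(m)}$ from $c$ as in the proof of Lemma 3.1. Its components lie in $\mathcal N_G$, and are larger than $N$ when $m$ is large. Let $C=\max|c|$, and take $m>(2k+1)C$. On the ball of radius $k$ around a node $(u,0)$, represent the second coordinate by an integer in $[-kC,kC]$. This function has differences given by $c$, so it is a height for $\approx_0$. It also separates the nodes with the same image in $N$. Thus, for every $k$, a ball of radius $k$ in a larger network unrolls $N$, and (b) fails by Theorem 2.4.

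For the last claim, $\mathcal N_G$ contains arbitrarily large networks, and all of them cover the one-agent network. Balls of a given radius have bounded size, so the condition of Theorem 2.5(b) fails. ∎

Take $G=\mathrm{SL}_3(\mathbb Z)$. This group is finitely presented and has Kazhdan's property (T), so all its subgroups of finite index have finite abelianization (Bekka, de la Harpe, and Valette 2008). The set $\mathcal N_G$ includes a Cayley graph of $\mathrm{SL}_3(\mathbb Z_m)$ for every $m\ge2$. All agents in all these networks are bisimilar to every depth, and the sizes are unbounded. No classical protocol computes the size with any fixed positive probability. A quantum protocol determines the whole network, with certainty, and halts.

## Appendix A: Proof of Lemma 4.1

We construct linear equations that have no nonzero solution on $B$ but have one on $\Gamma$, and then expand their determinant as a contraction. The link between cyclic covers and injectivity of linear maps was suggested by Howie and Schneebeli (1983). The use of minors as tensors is familiar from matchgates (Valiant 2002). The expansion introduces signs that are not local. To remove them, we arrange that the solution on $\Gamma$ survives every change of signs on the edges.

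By Lemma 2.3(a), some relation $\approx$ is locked for $\varphi$. Below, "parallel" refers to this relation. Parallel edges have the same image in $B$. Some two distinct edges of $\Gamma$ are parallel, since otherwise every integer function would be a height, and $\approx$ would not be locked.

### A.1 The equations

Consider the graph with nodes $(x,\xi)$, where $x\in V(\Gamma)$ and $\xi\in\{\pm1\}^{E(\Gamma)}$. For each edge $e$ of $\Gamma$ and each $\xi$, it has an edge from $(e^-,\xi)$ to $(e^+,\xi')$, where $\xi'$ is $\xi$ with coordinate $e$ negated. Let $\Delta$ be a connected component of this graph. The natural map $\pi:\Delta\to\Gamma$ is onto, and satisfies the hypothesis of Lemma 2.2. For $s\in\{\pm1\}^{E(\Gamma)}$, put $\sigma_s(x,\xi)=\prod_{e:\,s_e=-1}\xi_e$. Then, for every edge $d$ of $\Delta$,

$$\sigma_s(d^-)=s_{\pi(d)}\,\sigma_s(d^+).\tag{1}$$

Call two edges of $\Delta$ parallel if their images in $\Gamma$ are parallel or equal. For an edge $a$ of $B$, let $U_a$ be the space of complex functions on the edges of $\Delta$ over $a$, modulo the functions that are constant on each parallel class. Fix an ordered basis of each $U_a$.

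Let $u$ be an agent of $B$. A complex function $g$ on the nodes of $\Delta$ over $u$ gives an element of $U_a$ for each end at $u$ of an edge $a$. At an outgoing end it is the class of $d\mapsto g(d^-)$, and at an incoming end it is the class of $d\mapsto g(d^+)$. The tuples obtained in this way form a subspace $\Lambda_u$ of the direct sum of the spaces at the ends at $u$. Choose a matrix $C_u$ with kernel $\Lambda_u$. Its columns are indexed by pairs consisting of an end at $u$ and a basis vector.

Consider unknowns $c_a\in U_a$, one for each edge of $B$. At each $u$, require that $C_u$ annihilate the tuple with $c_a$ at each end of $a$. We claim that the only solution is 0.

Given a solution, choose a function $g$ as above over each $u$. Together these form a function on $V(\Delta)$. Over an edge $a$, both $d\mapsto g(d^-)$ and $d\mapsto g(d^+)$ represent $c_a$. So $g(d^+)-g(d^-)$ is constant on parallel classes. In particular it depends only on $\pi(d)$, so $g=h\circ\pi$ by Lemma 2.2. The function $h$ satisfies the equations that define heights for $\approx$. These have integer coefficients, so $h$ is a complex linear combination of heights. Since $\approx$ is locked, $h$ is constant on its classes. Parallel edges of $\Gamma$ have equivalent heads, so $d\mapsto g(d^+)$ is constant on parallel classes. Thus every $c_a$ is 0.

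We can therefore delete rows from the matrices $C_u$ until the matrix of the whole system is square and invertible. Each $C_u$ still annihilates $\Lambda_u$.

### A.2 The determinant as a contraction

Take the determinant of a nonsquare matrix to be 0, and that of the $0\times0$ matrix to be 1. The indices for an edge $a$ will be the subsets $S$ of the basis of $U_a$. Given the index $S$, the outgoing end of $a$ *selects* its columns in $S$, and the incoming end selects its columns outside $S$. Let $\mathrm{sgn}(S)$ be the sign of the shuffle that moves $S$ in front of its complement.

Fix an order on the ends at each $u$. Define $T_u$ to be the determinant of the selected columns of $C_u$, multiplied by $\mathrm{sgn}(S)$ for the index $S$ of each outgoing end.

Let $\Theta$ be either $B$, with the identity projection, or $\Gamma$, with $\varphi$. Write $\bar x$ and $\bar e$ for images in $B$. Fix indices on the loose ends of $\Theta$, and let $s\in\{\pm1\}^{E(\Theta)}$. Define a matrix $C(\Theta,s)$ as follows.

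- It has a block of rows for each node $x$, indexed by the rows of $C_{\bar x}$.
- It has a column for each edge $e$ and each basis vector of $U_{\bar e}$. This column is the sum of a *tail part* and a *head part*. The tail part is $s_e$ times the corresponding column at the outgoing end of $\bar e$, placed in the block of $e^-$. The head part is the corresponding column at the incoming end, placed in the block of $e^+$.
- It also has each column selected at a loose end, placed in the block of the node with that end.

Expand the determinant by linearity in the columns of the edges. A term corresponds to a choice, for each $e$, of the set $S_e$ of columns in which the tail part is taken. It carries the factor $\prod_es_e^{|S_e|}$.

In such a term, first shuffle the columns of each $e$ so that $S_e$ comes first. This contributes $\mathrm{sgn}(S_e)$. The columns now form consecutive groups, one for each end. Next move these groups into the order of their nodes and ends. Exchanging two adjacent groups of sizes $m$ and $m'$ contributes $(-1)^{mm'}$. So the sign of this second permutation depends only on the parities $p_e=|S_e|\bmod2$. The matrix is now block diagonal. Its determinant is the product of those of its blocks; both are 0 if some block is not square. Therefore

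$$\det C(\Theta,s)=\sum_{p\in\{0,1\}^{E(\Theta)}}\varepsilon(p)\,\Big(\prod_es_e^{p_e}\Big)\,Z^p(\Theta).\tag{2}$$

Here $Z^p(\Theta)$ is the part of the sum $Z_T(\Theta)$ in which the indices have parities $p$, and $\varepsilon(p)=\pm1$ does not depend on $s$. The fixed signs $\mathrm{sgn}(S)$ at loose outgoing ends are absorbed in $\varepsilon$.

When all $s_e=1$, the matrix $C(B,s)$ is the invertible matrix of Section A.1. By (2), there is a $p^*$ with $Z^{p^*}(B)\ne0$.

### A.3 Vanishing on $\Gamma$

We show that $\det C(\Gamma,s)=0$ for every $s$ and all indices on the loose ends, by giving a nonzero vector in the kernel. It is 0 on the columns of the loose ends. On the columns of an edge $e$, it is the class $c_e\in U_{\bar e}$ of the function that equals $\sigma_s(d^+)$ on the edges $d\in\pi^{-1}(e)$, and 0 on the other edges over $\bar e$. If $e$ is parallel to a different edge, this function is not constant on its parallel class. So the vector is nonzero.

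Fix a node $x$ of $\Gamma$. Let $g$ equal $\sigma_s$ on $\pi^{-1}(x)$, and 0 on the other nodes over $\bar x$. At most one edge of $\Gamma$ uses any given end at $x$. So the tuple in $\Lambda_{\bar x}$ given by $g$ has the following entries:

- $c_e$, at an incoming end used by $e$;
- $s_ec_e$, at an outgoing end used by $e$, by (1);
- $0$, at a loose end.

The block of rows of $x$, applied to our vector, is $C_{\bar x}$ applied to exactly this tuple. It therefore gives 0, as required.

The functions $s\mapsto\prod_es_e^{p_e}$ are linearly independent. So (2) gives $Z^p(\Gamma)=0$ for every $p$ and all indices on the loose ends. Now restrict the index set of each edge $a$ of $B$ to the subsets of parity $p^*_a$. The restricted system has contraction $Z^{p^*}(B)\ne0$ on $B$, and contraction $Z^{p^*\circ\varphi}(\Gamma)=0$ on $\Gamma$. ∎

## Appendix B: Proof of Theorem 2.5

For necessity, take a $k$-run of a randomized protocol on $N$ in which all agents output $f(N)$. Let $\varphi$ project $\Gamma_k(N',i')$ to $N$. By induction on time, with positive probability every agent $x$ at distance $d\le k$ to $i'$ has the history of $\varphi(x)$ up to time $k-d$. So $i'$ outputs $f(N)$ with positive probability. For a Las Vegas protocol, this forces $f(N')=f(N)$. For (b), use this fact in place of Lemma 3.2 in the argument at the end of Section 3. The large ball there differs from $N'$ by hypothesis, so Lemma 3.3 applies.

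For sufficiency, use the protocol of Section 4.3 with a classical test. Choose an integer $c\ge0$ with $2^{-c}\le1-p$. In the test for $(B,\lambda,k)$ in phase $r\ge1$, each agent tosses $r+c$ fair coins, and then waits $k$ rounds. The test passes at $i'$ if the roles define a projection $\Gamma_k(N',i')\to B$, and agents of this ball with the same role got the same tosses.

With probability 1, all agents eventually have distinct histories. A later test, for the actual network and these histories, passes everywhere. So all agents output with probability 1.

Under the condition of (a), every output is correct. Under the condition of (b), suppose that a test in phase $r$ produces a wrong output at $i'$. Then $\Gamma_{k_B}(N',i')=N'$, and the roles define a covering $N'\to B$ that is not an isomorphism. Two agents with the same role can be fixed before the coins of this phase are tossed, and their tosses must have agreed. This has probability $2^{-r-c}$. Summing over $r$, the probability of any wrong output is at most $2^{-c}\le1-p$. ∎

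## References

Aharonov, D., M. Ganz, and L. Magnin (2017). Dining philosophers, leader election and ring size problems, in the quantum setting. arXiv:1707.01187.

Angluin, D. (1980). Local and global properties in networks of processors. In *Proc. 12th ACM Symp. on Theory of Computing*, pp. 82–93.

Attiya, H., M. Snir, and M. K. Warmuth (1988). Computing on an anonymous ring. *Journal of the ACM 35*(4), 845–875.

Bekka, B., P. de la Harpe, and A. Valette (2008). *Kazhdan's Property (T)*. Cambridge University Press.

Bennett, C. H., G. Brassard, C. Crépeau, R. Jozsa, A. Peres, and W. K. Wootters (1993). Teleporting an unknown quantum state via dual classical and Einstein–Podolsky–Rosen channels. *Physical Review Letters 70*, 1895–1899.

Boldi, P. and S. Vigna (1999). Computing anonymously with arbitrary knowledge. In *Proc. 18th ACM Symp. on Principles of Distributed Computing*.

Chalopin, J. and E. Godard (2026). Leveraging structural knowledge for solving election in anonymous networks with shared randomness. Preprint.

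Chalopin, J., E. Godard, and Y. Métivier (2008). Local terminations and distributed computability in anonymous networks. In *Proc. 22nd Int. Symp. on Distributed Computing*.

Coiteux-Roy, X., M. Flin, C. de Gois, M.-O. Renou, J. Suomela, and I. Veeren (2026). Distributed quantum algorithms cannot color cycles with probability 1. arXiv:2608.11720.

Di Molfetta, G. and P. Camilli (2026). A quantum analogue of the covering lemma: limits of exact anonymous computation. arXiv:2610.15601.

Gavoille, C., A. Kosowski, and M. Markiewicz (2009). What can be observed locally? In *Proc. 23rd Int. Symp. on Distributed Computing*.

Halpern, J. Y. and S. Petride (2007). A knowledge-based analysis of global function computation. arXiv:0707.3435.

Howie, J. (1981). On pairs of 2-complexes and systems of equations over groups. *Journal für die reine und angewandte Mathematik 324*, 165–174.

Howie, J. and H. R. Schneebeli (1983). Homological and topological properties of locally indicable groups. *Manuscripta Mathematica 44*, 71–93.

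Itai, A. and M. Rodeh (1990). Symmetry breaking in distributed networks. *Information and Computation 88*(1), 60–87.

Kobayashi, H., K. Matsumoto, and S. Tani (2010). Computing on anonymous quantum network. arXiv:1001.5307.

Tani, S., H. Kobayashi, and K. Matsumoto (2012). Exact quantum algorithms for the leader election problem. *ACM Transactions on Computation Theory 4*(1). arXiv:0712.4213.

Valiant, L. G. (2002). Quantum circuits that can be simulated classically in polynomial time. *SIAM Journal on Computing 31*(4), 1229–1254.

Yamashita, M. and T. Kameda (1996). Computing on anonymous networks. I. Characterizing the solvable cases. *IEEE Trans. on Parallel and Distributed Systems 7*(1), 69–89.
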